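# A Four-Level Classification of Regular Notions of Opacity for Monitoring and Enforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard notions of opacity for discrete event systems can be transformed into one another for verification, yet they are monitored and enforced with very different state estimates. We determine how large these estimates must be. We consider regular notions of opacity, in which a fixed finite automaton reads the hidden labels of a run and specifies secrets for each instant. We exclude degenerate notions, for which disclosure eventually depends only on the length of the observation. For every other regular notion, the worst-case number of bits needed to detect disclosure online in an $n$-state system is $\Theta(n)$, $\Theta(n\log n)$, $\Theta(n^2)$, or $2^{\Theta(n)}$. All four levels occur, the level is computable, and one observer construction attains all four bounds. For nonblocking supervisors that share the intruder's observations and disable only observable events, the level also determines the supervisor's memory and the order of the exponent in the time needed for synthesis. All lower bounds are unconditional. Deciding whether such a supervisor exists is EXPTIME-complete on the first three levels and 2EXPTIME-complete on the last. Finally, the first three levels consist exactly of the notions whose safe observations are recognized by nondeterministic automata of polynomial size.

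## 1 Introduction

A partially observed system is *opaque* if an intruder who watches it can never be certain that a secret behavior has occurred [5]. The secret may concern the current state, the initial state, the last $K$ steps, or any past instant [9, 13, 17]. Wintenberg, Blischke, Lafortune, and Ozay [15] placed these notions in one framework. They specify secrets by automata over state labels and protect a family of secrets either *jointly* or *separately*. Joint opacity asks for one run that denies all the secrets. Separate opacity allows a different run for each secret. They asked how new notions should be handled and proposed using the framework for enforcement. They also noted that their language-based methods do not seem to apply directly to separate infinite step opacity.

Verification of the standard notions is now well understood. They are polynomially reducible to one another [1, 17], $K$-step opacity can be verified in time independent of $K$ [2], and conditional exponential lower bounds are known [3]. These reductions need only preserve a yes-or-no answer. A runtime monitor or a supervisor must know *which* observations disclose a secret, and here the notions are still treated one at a time [19]. Sets of states suffice for current-state opacity. For a single regular secret, supervisory control is treated in [8], and mask synthesis is EXPTIME-complete [6]. The synthesis procedures for infinite step opacity use doubly exponential information states [18, 20]. To our knowledge, no earlier result says which costs are possible for an arbitrary notion, or how to find the cost from its specification.

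Our first contribution answers both questions for *regular* notions. In such a notion, the secrets attached to each instant are given by a fixed automaton over the hidden labels. We show that every nondegenerate regular notion lies on one of the four levels in Table 1. The level is determined by three patterns in a finite graph built from the specification. A single observer, whose construction does not refer to the level, meets the bound on every level. The two middle levels contain none of the notions studied in [15], but they arise from simple requirements. For example, hiding the time of the *first* visit to a secret state costs $\Theta(n\log n)$ bits.

| Level | Bits for a monitor or supervisor | Time to decide enforceability | Example |
|---|---|---|---|
| 0 | $\Theta(n)$ | $2^{\Theta(n)}$ | current-state, initial-state, $K$-step for fixed $K$, joint infinite step |
| 1 | $\Theta(n\log n)$ | $2^{\Theta(n\log n)}$ | time of the first secret visit |
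| 2 | $\Theta(n^2)$ | $2^{\Theta(n^2)}$ | first visit or all visits, depending on the initial state |
| 3 | $2^{\Theta(n)}$ | $2^{2^{\Theta(n)}}$ | separate infinite step |

*Table 1. Worst-case costs for a fixed nondegenerate regular notion and $n$-state systems over a sufficiently large fixed event set.*

Our second contribution shows that the same levels govern enforcement and transformation. We consider nonblocking supervisors that see what the intruder sees and disable only observable events. For these we prove matching upper and lower bounds on memory and on synthesis time. We also show that level 0 consists of the notions equivalent to finitely many language-based secrets. Levels 0–2 consist of the notions that become a single language containment of polynomial size with the same disclosing observations.

Several tools are borrowed. Taking unions of sets of specification states extends an idea in [15, Section 7.1]. Letting one player write a computation while the other challenges it is classical in games of incomplete information [12]. Storing a set of $n$-bit words and testing membership is a standard source of doubly exponential bounds [7]. Bollig et al. [4] use hidden position tags for a related purpose in epistemic model checking, where the formula is part of the input. The form of our result resembles the space trichotomy for regular languages over sliding windows [10].

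Section 2 defines regular notions and states the classification. Section 3 introduces the three patterns, and Section 4 proves the upper bounds. Sections 5 and 6 prove the lower bounds for monitoring and enforcement. Section 7 treats transformations to language-based opacity, Section 8 gives examples, and Section 9 concludes.

### 1.1 Preliminaries & notation

Positions in a string are numbered from 1, and logarithms are binary. NFA and DFA stand for nondeterministic and deterministic finite automaton, and SCC for strongly connected component. The notion of opacity is always fixed, and all constants may depend on it. We write
$$s_0(n)=n,\qquad s_1(n)=n\log n,\qquad s_2(n)=n^2,\qquad s_3(n)=2^n .$$
We use three published facts. In the first two, $s$ is any of these four functions.

- **(F1)** Every language decidable in deterministic time $2^{O(s(n))}$ is decided by an alternating Turing machine that uses $O(s(n))$ cells and halts on all branches [7].
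- **(F2)** Some language is decidable in deterministic time $2^{O(s(n))}$ but not in time $O(2^{s(n)})$ [11].
- **(F3)** Given a DFA with marked states, forbidden states, and controllable events, one can decide in polynomial time whether a nonblocking supervisor can avoid the forbidden states. If so, one can compute such a supervisor that depends only on the current state [16].

## 2 Regular notions of opacity

### 2.1 Systems & secrets

Fix a finite set $A$ of hidden labels.

**Definition 1.** A *system* is a tuple $G=(X,\Gamma,\delta,X_0,X_m)$ with finite sets of states $X$ and observable events $\Gamma$, transitions $\delta\subseteq X\times\Gamma\times A\times X$, initial states $X_0\neq\emptyset$, and marked states $X_m$. A *run* is a path from $X_0$, and it is *marked* if it ends in $X_m$. Its *observation* is its string of events. For $w\in\Gamma^*$, let $U(w)\subseteq A^{|w|}$ be the set of label strings of the marked runs with observation $w$. We call $w$ *marked* if $U(w)\ne\emptyset$.

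**Definition 2.** A *regular notion of opacity* consists of a finite set of values $V$, a family $\mathcal V\subseteq 2^V$ closed under supersets, and a value $\varphi(u,i)\in V$ for every $u\in A^+$ and $1\le i\le |u|$. Each set $\varphi^{-1}(v)$ must be a regular language when $(u,i)$ is written as $u$ with its $i$th letter flagged.

A nonempty set $U\subseteq A^t$ *discloses at position $i$* if $\{\varphi(u,i)\mid u\in U\}\notin\mathcal V$. It is *disclosing* if it discloses at some position, and *safe* otherwise. A marked observation $w$ is safe or disclosing according to $U(w)$. The system is *opaque* if all its marked observations are safe.

The main case is $V=\{S,NS\}$, with $\mathcal V$ consisting of the sets that contain $NS$. Let $R_S(i)$ be the set of marked runs whose labels satisfy $\varphi(u,i)=S$, and let $R_{NS}(i)$ contain the other marked runs. Definition 2 is then separate opacity of $\{R_S(i),R_{NS}(i)\}_i$ in the sense of [15].

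A single regular secret $L_S\subseteq A^+$ is obtained by putting $\varphi(u,i)=S$ exactly when $i=|u|$ and $u\in L_S$. This also covers joint opacity, whose secret is the union of the family. Larger value sets allow several secrets per instant, or requirements such as "at least three values remain possible."

**Remark 1.** A transition in Definition 1 represents an *observation epoch* of [15], that is, an observable event followed by unobservable ones. Consider a regular specification that refers to state labels and to whether events are observable. It sees an epoch only through its flagged and unflagged images in a finite transition monoid. Taking these pairs of images as labels and contracting epochs gives a system as above with the same states. Conversely, transitions can be expanded into fixed epochs using $O(1)$ states for each pair of a label and a target state. The choice of model therefore changes the number of states only by a constant factor. ◊

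A notion is *nondegenerate* if, for infinitely many $t$, the set $A^t$ has both a safe and a disclosing subset. Otherwise the status of every long marked observation depends only on its length.

### 2.2 Monitors & supervisors

**Definition 3.** A *monitor* for $G$ is a DFA over $\Gamma$ that accepts every safe observation and rejects every disclosing one.

**Definition 4.** Let $\Gamma_c\subseteq\Gamma$ be a set of controllable events. A *supervisor* maps each observation to a set of enabled events containing $\Gamma\setminus\Gamma_c$. An observation of a run is *closed-loop* if each of its events is enabled after the preceding ones. The supervisor *enforces opacity* if

1. no closed-loop observation is disclosing, and
2. it is *nonblocking*: every closed-loop observation extends to a marked closed-loop observation.

If such a supervisor exists, the system is *enforceable*. A supervisor *has $k$ states* if it is computed by a $k$-state DFA with an enabled set attached to each state.

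This is the usual nonblocking control problem for the observed languages of $G$. Runs with the same observation are kept or removed together, so it does not matter whether the intruder knows the supervisor.

**Theorem 1.** *Every nondegenerate regular notion has a computable level $j\in\{0,1,2,3\}$. With $s=s_j$, there are constants $c>\varepsilon>0$ and a finite event set $\Gamma_0$ such that the following hold for large $n$.*

1. *Every system with at most $n$ states has a monitor with at most $2^{s(cn)}$ states. If the system is enforceable, it has an enforcing supervisor of at most this size. Both can be computed, and enforceability can be decided, in time $2^{s(cn)}|\Gamma|^{O(1)}$.*
2. *Some system over $\Gamma_0$ with at most $n$ states, all of them marked, has no monitor with fewer than $2^{s(\varepsilon n)}$ states.*
3. *Some enforceable system over $\Gamma_0$ with at most $n$ states has no enforcing supervisor with fewer than $2^{s(\varepsilon n)}$ states.*

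*Moreover, no deterministic algorithm decides enforceability of $n$-state systems over $\Gamma_0$ in time $O(2^{s(\varepsilon n)})$. Enforceability is EXPTIME-complete if $j\le2$ and 2EXPTIME-complete if $j=3$.*

The proof occupies Sections 3–6.

## 3 Bundles & gaps

### 3.1 Bundles

A *specification automaton* is an NFA $H=(Q,A,\Delta,Q_0,Q_m)$ with a value in $V$ on each transition. It must accept every $u\in A^*$, and the $i$th transition of every accepting path for $u$ must have value $\varphi(u,i)$.

One is obtained by the bimachine construction [14]. By regularity, there is a morphism $\eta$ from $A^*$ onto a finite monoid such that $\varphi(u,i)$ depends only on $\eta(u_1\cdots u_{i-1})$, $u_i$, and $\eta(u_{i+1}\cdots u_{|u|})$. The states are pairs of monoid elements. Pairs $(1,m')$ are initial and pairs $(m,1)$ are marked. The label $a$ leads from $(m,\eta(a)m')$ to $(m\eta(a),m')$, with the value determined by $(m,a,m')$.

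Fix any specification automaton $H$ and put $N=2^{|Q|}$.

**Definition 5.** A *layer* is a nonempty set $E\subseteq\Delta$. It is *good* if its set of values belongs to $\mathcal V$, and *bad* otherwise. The *layer graph* has the nonempty subsets of $Q$ as vertices. Each layer $E$ is an edge from its set of sources $\operatorname{src}E$ to its set of targets $\operatorname{tgt}E$.

A *bundle* is a possibly empty path in the layer graph. It is

- *good* if all its layers are good, and *bad* otherwise;
- *initial* if it starts at a subset of $Q_0$, *final* if it ends at a subset of $Q_m$, and *complete* if it is both;
- a *loop* if it is nonempty and ends where it starts;
- *reversible* if its two ends lie in the same SCC.

We write $\beta[a,a']$ for the part of $\beta$ between times $a$ and $a'$, consisting of layers $a+1,\dots,a'$.

**Observation 1.** The layerwise union of bundles of equal length is a bundle, and it is good at every position where one of them is good. Every transition in a bundle lies on a path of $H$ that runs through the whole bundle. Hence a complete bundle is good exactly when the label strings of its paths form a safe set. Conversely, choose at least one accepting path for each member of a nonempty set $U\subseteq A^t$. Their union is a complete bundle, and it is bad exactly at the positions where $U$ discloses. ◊

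**Proposition 1.**

(a) A union of reversible bundles of equal length is reversible.

(b) If there is a bundle from $Z$ to $Z'$, and both vertices have good loops, then there is a good bundle from $Z$ to $Z'$.

(c) A good bundle with $N$ layers visits a vertex that has a good loop.

*Proof.* (a) We may assume the bundles are nonempty. Extend each to a loop, and take powers so that these loops have equal length. Their union is a loop that begins with the given union.

(b) Let $\mu$ lead from $Z$ to $Z'$. Taking powers, choose good loops $g$ at $Z$ and $g'$ at $Z'$ with $|g|=|g'|\ge|\mu|$. Every position of $g\mu\cup\mu g'$ is covered by $g$ or by $g'$, so this bundle is good.

(c) Some vertex is repeated. ∎

### 3.2 Three kinds of gaps

**Definition 6.** A *gap* is a complete bundle $x\mu y$ such that $x$ and $y$ are good, $\mu$ is bad, and both ends of $\mu$ have good loops. The gap is

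- *repeatable* if $\mu$ is reversible;
- *fillable* if there are complete bundles $x'\kappa^0y'$ and $x'\kappa^1y'$, with $|x'|=|x|$, $|\kappa^0|=|\kappa^1|=|\mu|$, and $|y'|=|y|$, such that $\kappa^0$ is reversible, $\mu\cup\kappa^0$ is bad, and $\mu\cup\kappa^1$ is good.

The *level* of the notion is 3 if there is a repeatable gap. Otherwise it is 2 if there is a fillable gap, 1 if there is a gap but no fillable gap, and 0 if there is no gap.

A gap is a disclosure that can be moved to an arbitrary time. It is fillable if other runs can choose, again and again, whether to cancel a disclosure at the present time. It is repeatable if it can occur at arbitrarily many times independently.

Each condition reduces to reachability in the layer graph or in its threefold synchronous product, so the level is computable. Theorem 1 will show that it does not depend on the choice of $H$. For the lower bounds we need versions of these patterns with uniform lengths.

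**Proposition 2.** For a nondegenerate notion there are $\ell_0,\ell_1,\ell_2\ge1$ and bundles as follows. Those named with $x$ have length $\ell_0$, those named with $y$ have length $\ell_2$, and all others have length $\ell_1$.

(a) On level 0, there are complete bundles $x^bf^by^b$ with loops $f^b$, for $b=0,1$. The one with $b=0$ is bad, and the one with $b=1$ is good.

(b) On levels 1 and 2, there is a complete bundle $xg\mu g'y$ with loops $g,g'$. The factor $\mu$ is bad and the other four are good.

(c) On level 2, there are in addition complete bundles $x'e^by'$ with loops $e^b$, for $b=0,1$, such that $\mu\cup e^0$ is bad and $\mu\cup e^1$ is good.

(d) On level 3, there are complete bundles $x'e^by'$ with loops $e^b$, for $b=0,1$, such that $e^0$ is bad and $x',e^1,y'$ are good.

*Proof.* (a) Take a good and a bad complete bundle of the same length $t\ge N^2$. Their pair of vertices is the same at two different times. Cut both bundles at these times.

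(b), (c) Take a gap $x\mu y$, with good loops $g$ and $g'$ at the start and end of $\mu$. On level 2, take it fillable and choose $\rho$ such that $\kappa^0\rho$ is a loop. Let $\ell_1\ge|\mu|$ be a common multiple of $|g|$, $|g'|$, and, on level 2, $|\kappa^0\rho|$. Replace $g$ and $g'$ by their powers of length $\ell_1$, and write $g'=g_1g_2$ with $|g_2|=|\mu|$. The five factors required in (b) are
$$x,\qquad g,\qquad \mu g_1,\qquad g_2g_1,\qquad g_2y .$$
For (c), replace $y'$ by $\kappa^0y'$ and put
$$e^b=\kappa^b\rho\,(\kappa^0\rho)^{\ell_1/|\kappa^0\rho|-1}.$$
The bundle $\mu g_1\cup e^b$ begins with $\mu\cup\kappa^b$, and its remaining layers are good because $g_1$ is good.

(d) Take a repeatable gap $x\mu y$. The start of $\mu$ has a bad loop beginning with $\mu$, and it has a good loop. Let $e^0$ and $e^1$ be powers of these loops of equal length. Proposition 1(b) gives a good bundle $\nu$ with the same ends as $\mu$. Put $x'=x$ and $y'=\nu y$.

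Finally, to ensure $\ell_0,\ell_2\ge1$, absorb one copy of an adjacent loop into each prefix and suffix, using $e^1$ in (c) and (d). ∎

## 4 An observer for all regular notions

### 4.1 The bundle observer

Let $G$ have $n$ states, and form its product with $H$ by synchronizing labels. Let $R(w)\subseteq X\times Q$ be the set of states reached from $X_0\times Q_0$ with observation $w$. For $p\in R(w)$, let $\beta_p(w)$ be the union of the $H$-components of the paths that reach $p$ in this way. For nonempty $W\subseteq R(w)$, put
$$\beta_W(w)=\bigcup_{p\in W}\beta_p(w).$$
This is an initial bundle ending at the projection of $W$ to $Q$.

Call a vertex *live* if a good final bundle starts there. Call an initial bundle *viable* if it is good and ends at a live vertex.

**Approach 1 (Bundle observer).** After observing $w$, store $R(w)$ and
$$T(w)=\{W \mid \emptyset\ne W\subseteq R(w),\ \beta_W(w)\text{ is viable}\}.$$
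Construct only the reachable pairs $(R(w),T(w))$. ◊

**Proposition 3.** These pairs are the states of a DFA, each of whose transitions can be computed in time $2^{O(n)}$. The state determines whether $w$ is the observation of a run, whether it is marked, and whether it is safe.

*Proof.* For the empty observation, all the bundles are empty, so viability is liveness. The set $R$ is updated by the subset construction. Given a nonempty $W'\subseteq R(w\sigma)$, consider the product transitions on $\sigma$ from $R(w)$ into $W'$. Let $W$ be their set of sources and $E$ their set of $H$-components. Then $\beta_{W'}(w\sigma)=\beta_W(w)E$. Hence $W'\in T(w\sigma)$ exactly when $W\in T(w)$, $E$ is good, and $\operatorname{tgt}E$ is live.

Since $H$ accepts every label string, $w$ is the observation of a run exactly when $R(w)\ne\emptyset$. It is marked exactly when $W_m=R(w)\cap(X_m\times Q_m)$ is nonempty. By Observation 1, it is safe exactly when $W_m\in T(w)$. ∎

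The observer has at most $2^{2^{O(n)}}$ states. We now show that far fewer are reachable on the lower levels. Fix $w$ of length $t$ and omit it from the notation for bundles. The *column* at position $i$ is the tuple of the $i$th layers of the bundles $\beta_p$, for $p\in R(w)$. A column takes $O(n)$ bits to describe. For every $W$, it determines whether $\beta_W$ is good at position $i$.

### 4.2 Complexity on levels 0 & 2

**Proposition 4.** Suppose there is no gap. An initial bundle that ends at a live vertex is good whenever its first $N$ and last $N$ layers are good. The bundle observer has $2^{O(n)}$ states.

*Proof.* Suppose some other layer is bad. By Proposition 1(c), the bundle visits a vertex with a good loop within its first $N$ layers, and again within its last $N$ layers. Cutting at these vertices and appending a good final bundle gives a gap, a contradiction.

Thus $T(w)$ is determined by $R(w)$ and at most $2N$ columns. ∎

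**Proposition 5.** If there is no repeatable gap, the bundle observer has $2^{O(n^2)}$ states.

*Proof.* Call a time a *cut* if it is $0$, $t$, or either end of a layer on which some $\beta_p$ changes SCC. Each $\beta_p$ changes SCC fewer than $N$ times, so the cuts divide the positions into $O(n)$ intervals. Call a position *critical* if it is among the first $N$ or last $N$ positions of its interval.

We claim that if $\beta_W$ ends at a live vertex and is good at all critical positions, then it is good. Suppose not, and consider an interval containing a bad layer of $\beta_W$. It has more than $2N$ positions, so no $\beta_p$ changes SCC within it. Apply Proposition 1(c) to its first $N$ and last $N$ layers. This gives a factor $\beta_W[a,a']$ that contains all the bad layers of the interval and has good loops at both ends. Each $\beta_p[a,a']$ is reversible, so this factor is reversible by Proposition 1(a).

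Keep this factor in one such interval. In every other such interval, use Proposition 1(b) to replace the factor by a good bundle with the same ends, possibly of a different length. Then append a good final bundle. The result is a repeatable gap, which proves the claim.

Thus $T(w)$ is determined by $R(w)$ and the $O(n)$ columns at critical positions. ∎

### 4.3 Complexity on level 1

On level 1 we show that the choices a bundle makes deep inside an SCC can be forgotten. The *saturation* of a bundle is the union of all bundles with the same two ends and the same length.

**Proposition 6.** Suppose there is no fillable gap. Let $\alpha=\alpha_1\lambda\alpha_2$ be an initial bundle with $|\alpha_1|,|\alpha_2|\ge N$. Assume that $\lambda$, the last $N$ layers of $\alpha_1$, and the first $N$ layers of $\alpha_2$ lie in one SCC. Let $\hat\alpha$ be obtained by saturating $\lambda$. For every initial bundle $\gamma$ of length $|\alpha|$, the bundle $\gamma\cup\alpha$ is viable if and only if $\gamma\cup\hat\alpha$ is viable.

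*Proof.* Saturation preserves the ends of a bundle and only enlarges its layers. It therefore suffices to exclude the case where $\gamma\cup\hat\alpha$ is viable and $\beta=\gamma\cup\alpha$ is bad.

In this case all bad layers of $\beta$ lie at positions of $\lambda$. Apply Proposition 1(c) to the $N$ layers of $\beta$ on each side. This gives times $a<a'$ such that $\mu=\beta[a,a']$ contains these positions and has good loops at both ends. Let $\nu$ be a good final bundle starting at the end of $\beta$. Then $\beta\nu$, cut at $a$ and $a'$, is a gap.

Let $\nu'$ be the union of those paths through $\nu$ that start in the last vertex of $\alpha$. The bundles $\alpha\nu'$ and $\hat\alpha\nu'$ are complete and agree outside $[a,a']$. Put $\kappa^0=\alpha[a,a']$ and $\kappa^1=\hat\alpha[a,a']$. The bundle $\kappa^0$ is reversible by hypothesis. Moreover, $\mu\cup\kappa^0=\mu$ is bad, while $\mu\cup\kappa^1=(\gamma\cup\hat\alpha)[a,a']$ is good. So the gap is fillable, a contradiction. ∎

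**Proposition 7.** If there is no fillable gap, the bundle observer has $2^{O(n\log n)}$ states.

*Proof.* Split each $\beta_p$ into maximal stretches within one SCC and the single layers between them. In each stretch with more than $2N$ layers, saturate the part between its first $N$ and last $N$ layers. For each $W$, apply Proposition 6 to one stretch at a time, with $\gamma$ the current union over $W$. This shows that the modified bundles define the same family $T(w)$.

Each modified bundle is a concatenation of $O(1)$ *pieces*, each a single layer or a saturated bundle. The *type* of a piece is that layer or its pair of ends, respectively.

Let $M$ be the Boolean adjacency matrix of the layer graph. Consider a saturated piece from $Z$ to $Z'$, and a position with $a$ layers of the piece before it and $a'$ after it. The layer at this position is the union of all $E$ with
$$M^a(Z,\operatorname{src}E)=M^{a'}(\operatorname{tgt}E,Z')=1. \tag{1}$$

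List the distinct times at which pieces begin or end as $0=t_0<\dots<t_r=t$, where $r=O(n)$. Record

1. the set $R(w)$;
2. for each piece of each bundle, its type and the indices of its two end times in this list;
3. for each $h<r$, the set of pairs $(M^a,M^{a'})$ with $a,a'\ge0$ and $a+1+a'=t_{h+1}-t_h$.

Since $M$ has finitely many powers, the third item takes $O(1)$ bits for each $h$. The whole record takes $O(n\log n)$ bits.

The record determines each matrix $M^{t_{h+1}-t_h}$, because it equals $M^aMM^{a'}$ for any pair recorded for $h$. The pairs recorded for $h$ are exactly those of the positions between $t_h$ and $t_{h+1}$. Take such a position and a piece containing it. Multiplying the pair by the matrices of the other intervals in that piece gives the two matrices in (1). Hence the record and the pair determine the column at that position.

The record therefore determines the set of all columns of the modified bundles, and so it determines $T(w)$. ∎

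*Proof of Theorem 1, part 1.* The bundle observer is a monitor, and Propositions 3, 4, 5, and 7 bound its size and construction time. For enforcement, keep its states with $R\ne\emptyset$. Mark those reached by marked observations, forbid those reached by disclosing observations, and apply (F3). ∎

## 5 Lower bounds for monitoring

We show that each pattern lets a small system store a large amount of data in what the intruder knows.

### 5.1 Block automata

Fix the bundles of Proposition 2.

**Definition 7.** A *block automaton* is an NFA over an alphabet of *commands* in which every state $r$ carries a vertex $Z_r$ of the layer graph. In addition,

- each transition from $r$ to $r'$ carries a bundle of length $\ell_1$ from $Z_r$ to $Z_{r'}$;
- each initial state $r$ carries an initial bundle of length $\ell_0$ ending at $Z_r$;
- each marked state $r$ carries a final bundle of length $\ell_2$ starting at $Z_r$.

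An accepting path gives a complete bundle by concatenation. The *bundle of an accepted string* is the union of these bundles over all its accepting paths.

Using three new padding events, encode a command string $w=c_1\cdots c_m$ as
$$\langle w\rangle=\triangleright^{\ell_0}\,c_1\#^{\ell_1-1}\cdots c_m\#^{\ell_1-1}\,\triangleleft^{\ell_2}.$$

**Proposition 8.** A block automaton with $k$ states can be converted in polynomial time into a system with $O(k)$ states whose marked observations are the encodings of the accepted strings. The observation $\langle w\rangle$ is safe exactly when the bundle of $w$ is good.

*Proof.* Use states $(r,q)$ with $q\in Z_r$. Unfold each carried bundle into its transitions, keeping their labels and assigning events as in the encoding. Transitions with the same target $r'$ and the same bundle share their intermediate states. There are $O(1)$ bundles of each fixed length, so there are $O(k)$ states. The initial and marked states of the system are the outer ends of the unfolded initial and final bundles.

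A marked run with observation $\langle w\rangle$ follows an accepting path for $w$ together with a path of $H$ through its bundle, and all such pairs occur. The claim follows from Observation 1. ∎

**Observation 2.** There are fixed block automata $B_{\rm bad}$ and $B_{\rm good}$ that accept every string of $m\ge2$ commands, with a bad and a good bundle respectively.

- On level 0, use $x^b(f^b)^my^b$ for $b=0$ and $b=1$.
- On level 3, use $x'(e^b)^my'$ for $b=0$ and $b=1$.
- On levels 1 and 2, put $\gamma_h=xg^{h-1}\mu(g')^{m-h}y$. Each $\gamma_h$ is bad, but $\gamma_h\cup\gamma_{h'}$ is good for $h\ne h'$. Use $\gamma_1$ for $B_{\rm bad}$, and two paths carrying $\gamma_1$ and $\gamma_2$ for $B_{\rm good}$.

For any NFA $F$ over the commands, let $B(F)$ be the disjoint union of $B_{\rm bad}$ and $F\times B_{\rm good}$. Its number of states is linear in that of $F$. It accepts every string of length at least 2, and the bundle is good exactly when $F$ accepts the string. ◊

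### 5.2 Memories

**Definition 8.** A *memory* with $k$ cells over a finite set $D$ is a block automaton with a command $\mathsf{nop}$, together with command strings $\operatorname{code}(z)$ for $z\in D^k$ and $\operatorname{test}(i,d)$ for each cell $i$ and each $d\in D$. We require the following. Every string obtained from
$$\operatorname{code}(z^1)\cdots\operatorname{code}(z^r)\operatorname{test}(i,d),\qquad r\ge1, \tag{2}$$
by inserting $\mathsf{nop}$ commands is accepted, and its bundle is bad if and only if $z^r_i=d$.

**Proposition 9.** For a nondegenerate notion and every $n\ge2$, one can construct in polynomial time a memory with $O(n)$ states, over a fixed command alphabet, with the following parameters.

| Level | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Number of cells $k$ | $n$ | $n$ | $n^2$ | $2^{n-1}$ |
| Size of $D$ | $2$ | $n$ | $2$ | $2$ |

A Turing machine with $O(n)$ tape cells can emit $\operatorname{test}(i,d)$. It can also emit $\operatorname{code}(z)$ while receiving the entries of $z$ one at a time, in order.

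*Proof.* **Level 0.** Put $\operatorname{code}(z)=z$ and $\operatorname{test}(i,d)=0^{i-1}?_d$. An NFA $F$ with $O(n)$ states, ignoring $\mathsf{nop}$, checks that the $n$th bit before the final command $?_d$ differs from $d$. Take $B(F)$.

For the other levels we use two banks, each with $2n$ registers. The commands are
$$\mathsf{nop},\ \mathsf{rot},\ \mathsf{swap},\ \mathsf{fire},\ \mathsf{copy},\ \mathsf{set}_0,\ \mathsf{set}_1,\ \mathsf{reset}.$$
The command $\mathsf{rot}$ shifts the registers cyclically, and $\mathsf{swap}$ exchanges registers 1 and 2. These generate all permutations. An operation on registers 1 and 2 can therefore be applied to any two registers by moving them into place and back. Unless stated otherwise, every other command gives a self-loop.

*The time bank* uses Proposition 2(b). It has one state per register and an initial source state carrying $x$. Registers 1 and 2 are marked and carry $y$. The source loops with $g$ on every command, and all transitions between registers carry $g'$. There are two special commands.

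- On $\mathsf{fire}$, the source also goes to register 1 with $\mu$, and register 1 has no outgoing transition.
- On $\mathsf{copy}$, register 1 goes to both 1 and 2, and register 2 has no outgoing transition.

Each register is reached by at most one path. If that path left the source on the $h$th command, we say the register *holds time $h$*. When the path is accepted, its bundle is $\gamma_h$. Thus $\mathsf{fire}$ stores the current time in register 1, and $\mathsf{copy}$ copies register 1 to register 2.

*The bit bank* uses Proposition 2(c) or (d). Its states are pairs $(r,b)$ of a register and a flag $b\in\{0,1\}$. The states $(r,0)$ are initial and carry $x'$. The states $(r,1)$ are marked and carry $y'$. The command $\mathsf{set}_b$ sets the flag of register 1 to $b$. On $\mathsf{fire}$, the loop at $(r,b)$ carries $e^b$. All other transitions carry $e^0$.

Each register is reached by exactly one path. This path records the register's flag at every $\mathsf{fire}$, and it is accepted exactly when the flag is 1 at the end.

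**Level 1.** Use the time bank, with $D=\{1,\dots,n\}$. The string $\operatorname{code}(z)$ first fires registers $1,\dots,n$ in turn, so that they hold distinct times. For each $i$ it then copies register $z_i$ to register $n+i$. The string $\operatorname{test}(i,d)$ moves registers $n+i$ and $d$ to places 1 and 2.

The resulting bundle is $\gamma_h\cup\gamma_{h'}$, where $h=h'$ exactly when $z_i=d$. It is bad exactly in that case.

**Level 2.** Use the disjoint union of the two banks. The cells are pairs $(a,i)\in\{1,\dots,n\}^2$ in lexicographic order. Name the bit registers by pairs $(i,d)$ with $d\in\{0,1\}$. For each $a$ in turn, $\operatorname{code}(z)$ flags exactly the bit registers $(i,d)$ with $d\ne z_{(a,i)}$, and then fires time register $a$. The string $\operatorname{test}((a,i),d)$ flags only bit register $(i,d)$, moves time register $a$ to place 1, and applies $\mathsf{copy}$.

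The resulting bundle is the union of one $\gamma_h$ with the bundle of one bit register. Outside the $h$th block it is good. In that block it is $\mu\cup e^0$ if $z_{(a,i)}=d$, and $\mu\cup e^1$ otherwise.

**Level 3.** Use the bit bank and two more states, *old* and *new*. The state *old* is initial and carries $x'$. It loops with $e^1$ on every command, and on $\mathsf{reset}$ it also goes to *new* with $e^1$. The state *new* is marked and carries $y'$. It loops with $e^0$ on $\mathsf{fire}$ and with $e^1$ otherwise.

Every block of an accepted path is $e^0$ or $e^1$. The union is therefore good exactly when, in every block, some accepted path carries $e^1$. The two extra states supply $e^1$ in all blocks except those of the $\mathsf{fire}$ commands after the last $\mathsf{reset}$.

Index the cells by strings $i\in\{0,1\}^{n-1}$, and let $v(i,d)\in\{0,1\}^n$ be $i$ followed by $d$. Name the registers by pairs $(a,b)\in\{1,\dots,n\}\times\{0,1\}$. The string $\operatorname{code}(z)$ begins with $\mathsf{reset}$. For each cell $i'$ in turn, it flags exactly the registers $(a,b)$ with $b\ne v(i',z_{i'})_a$, and then fires. The string $\operatorname{test}(i,d)$ flags exactly the registers $(a,b)$ with $b=v(i,d)_a$.

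Some accepted register carries $e^1$ at the $\mathsf{fire}$ for $i'$ exactly when $v(i',z_{i'})\ne v(i,d)$. Hence the bundle is bad exactly when $z_i=d$.

In every case the outcome depends only on the last code and is unaffected by $\mathsf{nop}$. Emitting the strings requires only counters and buffers of $O(n)$ bits. ∎

*Proof of Theorem 1, part 2.* Convert the memory into a system by Proposition 8, and then mark all states. Every run with observation $\langle w\rangle$ was already marked, so these observations keep their status.

Suppose $z_i\ne z'_i$. Then $\langle\operatorname{code}(z)\operatorname{test}(i,z_i)\rangle$ is disclosing, while $\langle\operatorname{code}(z')\operatorname{test}(i,z_i)\rangle$ is safe. A monitor must therefore be in different states after the two encoded codes. It has at least $|D|^k\ge2^{s(n-1)}$ states, while the system has $O(n)$ states. Rescaling $n$ gives the claim. ∎

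## 6 Lower bounds for enforcement

A memory can be tested only once, at the end of an observation. In a game this is enough, because the supervisor can announce the content of a cell and the environment can challenge the announcement.

A *driver* is an alternating one-tape Turing machine that uses $O(n)$ cells on inputs of length $n$. It operates two copies of the memory of Proposition 9, with a parameter linear in $n$. Each step chooses between two successors and sends one command, possibly $\mathsf{nop}$, to each copy. The halting states are $\mathsf{accept}$, $\mathsf{reject}$, $\mathsf{ask}_1$, and $\mathsf{ask}_2$. A branch that halts in $\mathsf{ask}_b$ must have sent copy $b$ a string of the form (2), up to $\mathsf{nop}$ commands.

A branch *fails* if it halts in $\mathsf{reject}$, or if it halts in $\mathsf{ask}_b$ and the string sent to copy $b$ has a bad bundle. The driver *wins* if the existential player has a strategy under which no branch fails.

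**Proposition 10.** For a fixed driver and an input of length $n$, one can construct in polynomial time a system with $O(n)$ states, over a fixed event set, that is enforceable if and only if the driver wins.

*Proof.* Write each configuration as a string of exactly $m=O(n)$ symbols, with a border symbol at each end. The symbol under the head also records the state and a *choice bit* selecting the next step. Write a computation by concatenating its configurations. Apart from its choice bit, each symbol is then prescribed. The first $m+1$ symbols are prescribed by the input. Each later one is prescribed by the three symbols at distances $m-1$, $m$, and $m+1$ before it.

*Plays.* A *round* consists of an uncontrollable bit followed by a controllable configuration symbol. It is *correct* if the symbol is the prescribed one and, when the symbol records a universal state, its choice bit equals the uncontrollable bit. After any round, the uncontrollable event $\mathsf{check}$ may end the play. After a round whose symbol records a halting state, no further round is possible, and the uncontrollable event $\mathsf{stop}$ may end the play instead. A fixed DFA $P$ recognizes the plays of this form, whether correct or not, and remembers how they ended.

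An NFA $F$ with $O(n)$ states accepts a play ending in $\mathsf{check}$ exactly when its last round is correct. For the first $m+1$ rounds it counts from the start. For later rounds it guesses where the three relevant symbols occur, stores them, and counts the remaining rounds.

*The system.* Take the disjoint union of the following block automata. Each is multiplied by $P$ and is marked only at the indicated ending.

- For $\mathsf{check}$, use $B(F)$.
- For $\mathsf{stop}$ after $\mathsf{accept}$ or $\mathsf{reject}$, use $B_{\rm good}$ or $B_{\rm bad}$, respectively.
- For $\mathsf{stop}$ after $\mathsf{ask}_b$, use copy $b$ of the memory. It reads each nonhalting head symbol as the command which that step sends to it, and every other event as $\mathsf{nop}$.

Apply Proposition 8, making the padding events uncontrollable. The system has $O(n)$ states. Every prefix of a play can occur, because $B(F)$ contains $B_{\rm bad}$.

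*Correctness.* Suppose the driver wins. Let the supervisor enable one correct symbol in each round, with existential choice bits given by the winning strategy. Every ending in $\mathsf{check}$ is then safe. Every ending in $\mathsf{stop}$ is marked and safe, because the corresponding branch does not fail. An unfinished play can be completed by finishing a round and taking $\mathsf{check}$. So the supervisor enforces opacity.

Conversely, suppose a supervisor enforces opacity. Since it is nonblocking, it enables at least one symbol after every uncontrollable bit. Since it cannot disable $\mathsf{check}$, every round it permits is correct. Fix the uncontrollable bit to 0 in the rounds where it is unused, and select one enabled symbol in each round. This defines an existential strategy against all universal choices. Since $\mathsf{stop}$ cannot be disabled, no branch under this strategy fails. ∎

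A driver can *read* cell $i$ of a copy whose last code is complete and equals $\operatorname{code}(z)$. It guesses $d$ existentially and then branches universally. One branch continues with the value $d$. For each $d'\ne d$, another branch sends $\operatorname{test}(i,d')$ to that copy and halts in its $\mathsf{ask}$ state. One of these halting branches fails exactly when $d\ne z_i$. Thus a winning strategy must guess correctly, and a correct guess causes no failure.

*Proof of Theorem 1, part 3.* Consider a driver that chooses $z\in D^k$ universally, one entry at a time, and sends $\operatorname{code}(z)$ to copy 1. It then chooses a cell universally, reads it, and accepts. This driver wins, so its system is enforceable.

Take an enforcing supervisor. For each $z$, choose a closed-loop observation $w_z$ that ends with the round sending the last command of $\operatorname{code}(z)$. Suppose $w_z$ and $w_{z'}$ lead to the same supervisor state, although $z_i\ne z'_i$.

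After $w_z$, let the environment select cell $i$. The supervisor must guess $z_i$, so the environment can then force $\operatorname{test}(i,z'_i)$ and $\mathsf{stop}$. The same continuation is possible after $w_{z'}$, since the states of the supervisor and of $P$ agree. There it is disclosing, a contradiction. The supervisor therefore has at least $|D|^k$ states. ∎

*Proof of the remaining claims of Theorem 1.* Take a language decidable in time $2^{O(s(n))}$, and an alternating machine $\mathcal M$ for it as in (F1). We may assume that $\mathcal M$ has a read-only input and a binary work tape. A memory with parameter $O(n)$ can hold this work tape, with $\lfloor\log|D|\rfloor$ bits in each cell.

A driver simulates $\mathcal M$ as follows. It keeps the input, state, and head positions of $\mathcal M$ on its own tape, which takes $O(n)$ cells. It first sends the code of the blank work tape to one copy. To simulate a step, it reads the cell under the work head and makes the existential or universal choice of $\mathcal M$. It then reads all cells in order while sending the code of the updated tape to the other copy. The copies exchange roles. The driver accepts or rejects when $\mathcal M$ does.

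A winning strategy must make every guess correctly, and with correct guesses the simulation is exact. Since $\mathcal M$ halts on all branches, the driver wins exactly when $\mathcal M$ accepts. Proposition 10 therefore reduces the language in polynomial time to enforceability of systems with at most $an$ states, for a constant $a$ and a fixed event set.

Apply this reduction to the language in (F2). If $\varepsilon\le1/a$, an algorithm for enforceability with time $O(2^{s(\varepsilon n)})$ would decide that language in time $O(2^{s(n)})$, which is impossible. Let $\Gamma_0$ contain the events used here and in parts 2 and 3.

After polynomial padding, the reduction applies to every language in EXPTIME, and on level 3 to every language in 2EXPTIME. Part 1 gives the matching upper bounds. ∎

## 7 Transformation to language-based opacity

The methods of [15] compare the observations of a system with an NFA for its safe observations. The levels tell us exactly when such an NFA can be small.

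**Theorem 2.** *Consider a nondegenerate regular notion.*

*(a) The following are equivalent.*

1. *Its level is 0.*
2. *For some $c$, every disclosing set discloses at one of its first $c$ or last $c$ positions.*
3. *There are finitely many regular languages over $A$ such that a nonempty $U\subseteq A^t$ is disclosing exactly when it is contained in one of them.*

*(b) The following are equivalent.*

1. *Its level is at most 2.*
2. *For some $h$, every safe set has a safe subset with at most $h$ members.*
3. *The safe observations of every $n$-state system are recognized by an NFA with $n^{O(1)}$ states.*

*Proof.* (a) Proposition 4 gives 1⇒2, with $c=N$. For 2⇒3, take each $V'\subseteq V$ with $V'\notin\mathcal V$ and each of the $2c$ positions, counted from the start or the end. Use the language of strings that have this position and whose value there lies in $V'$. For 3⇒1, apply the subset construction to the product of the system with DFAs for these languages. This gives a monitor with $2^{O(n)}$ states, which Theorem 1 excludes on the higher levels.

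(b) For 1⇒2, put $h=N(2|Q|+|\Delta|)$. Suppose $U\subseteq A^t$ is a minimal safe set with $|U|\ge h$. Choose one accepting path for each $u\in U$. Let $\beta$ be their union, and let $\beta^{-u}$ be the union without the path of $u$. The bundle $\beta$ is good, while $\beta^{-u}$ is bad at some position $i(u)$. At that position, no other chosen path uses the transition of $u$. Hence at most $|\Delta|$ strings share a value of $i(u)$.

Scan the positions from the left, closing an interval as soon as it contains $i(u)$ for more than $2|Q|$ strings. Each closed interval accounts for at most $2|Q|+|\Delta|$ strings, and at most $2|Q|$ strings are left over. So at least $N$ intervals are closed. Among their endpoints there are two times $a<a'$ at which $\beta$ visits the same vertex $Z$.

At each of these two times, at most $|Q|$ of the chosen paths are alone in their state. Thus some $u$ with $a<i(u)\le a'$ is alone at neither time. Then $\beta^{-u}[a,a']$ is a bad loop at $Z$, while $\beta[a,a']$ is a good loop at $Z$. Hence
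$$\beta[0,a]\ \beta^{-u}[a,a']\ \beta[a',t]$$
is a repeatable gap, a contradiction.

For 2⇒3, an NFA with $(n|Q|)^h$ states guesses $h$ accepting paths of $G\times H$ with the given observation. At each step it checks that their transitions form a good layer.

For 3⇒1, determinization gives monitors with $2^{n^{O(1)}}$ states, which Theorem 1 excludes on level 3. ∎

**Remark 2.** Verification is in PSPACE on all four levels. To find a disclosure, guess an observation one event at a time, and guess a position $i$. Before $i$, maintain $R(w)$. From $i$ on, maintain for each $v\in V$ the set of product states reached by paths with value $v$ at position $i$. These $O(n)$ bits determine whether the observation discloses at $i$. A monitor cannot guess $i$, and the levels measure the cost of doing without this guess. ◊

## 8 Examples

Let $A=V=\{S,NS\}$, and let $\mathcal V$ consist of the sets containing $NS$. The label $S$ marks a secret epoch, of either type considered in [15]. In each example below, $\{S^t\}$ is disclosing and $\{NS^t\}$ is safe, so the notion is nondegenerate.

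**Level 0.** Current-state, initial-state, joint $K$-step, and joint infinite step opacity each have one regular secret. Separate $K$-step opacity, for fixed $K$, has $K+1$ regular secrets. By Theorem 2(a), all of these have level 0.

**Level 1.** Let $\varphi(u,i)=S$ exactly when $i$ is the first position of $u$ labeled $S$. The intruder must never learn when the first secret visit took place.

The set $\{NS^m\,S\,NS^m\}$ discloses only at its middle position, so the level is at least 1. Each string has at most one secret position, so Theorem 2(b) holds with $h=2$. If the level were 2, the bundle $x'e^0e^0y'$ from Proposition 2(c) would have two bad layers. Each of its paths would then have two secret positions, which is impossible. The level is therefore 1.

**Level 2.** Let $\varphi(u,i)=S$ exactly when $u_i=S$ and either $u_1=S$ or $i$ is the first position labeled $S$. Thus all visits are secret in runs that start secretly, and only the first visit is secret in other runs.

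A safe set contains a string starting with $NS$, and this string has at most one secret position. So Theorem 2(b) again holds with $h=2$, and the level is at most 2.

To find a fillable gap, use a deterministic $H$ with four states, all marked. The state $q_0$ is initial. The states $q_1$ and $q_2$ are used before and after the first visit in a run that starts with $NS$. The state $q_3$ is used after a secret start. Let $x$ be the transition $q_0\to q_1$, let $\mu$ be $q_1\to q_2$, and let $x'$ be $q_0\to q_3$. Let $\kappa^0$ and $\kappa^1$ be the loops at $q_3$ labeled $S$ and $NS$, and let $y$ and $y'$ be empty. These satisfy Definition 6, so the level is 2.

**Level 3.** Separate infinite step opacity is given by $\varphi(u,i)=u_i$. Here $H$ has one state, with a good loop labeled $NS$ and a bad loop labeled $S$. The bad loop is a repeatable gap. By Theorem 2(b), its safe observations do not in general have NFAs of polynomial size. This accounts for the difficulty noted in [15, Section 8].

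## 9 Conclusion

Every nondegenerate regular notion of opacity has one of four costs, and the cost can be computed from its specification. The level determines the memory of monitors and the existence of small language-based descriptions. For nonblocking supervisors that act on the intruder's observations, it also determines memory and synthesis time. Since EXPTIME differs from 2EXPTIME, the polynomial equivalences known for verification cannot all extend to this enforcement problem.

The classification treats the notion as fixed, so it does not give the dependence on a parameter such as $K$. Its lower bounds use systems in which the hidden labels are not constrained by the names of the observed events. Three extensions remain open here: classes of systems with such constraints, secrets indexed by several instants, and supervisors whose observations differ from the intruder's.
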